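\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Waiting Under a Fixed Cutoff:\\ A Short Proof of Threshold Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Status updating through a cloud server with independent and identically distributed service times is revisited. A measurement whose service outlasts a fixed {\it cutoff} is replaced at once by a new one, and the scheduler may {\it wait} after each delivery. Arafa, Yates and Poor showed that a threshold rule minimizes the average {\it age-of-information} (AoI) among stationary deterministic waiting policies. They also bounded the threshold and determined when zero-wait is optimal. A short, self-contained proof of all these statements is given. The average AoI is written as the mean busy period plus a term that depends only on the gaps between uploads, and this term is minimized by one pointwise inequality. The threshold is the zero of an explicit increasing function, whose signs at three points give the two bounds and the zero-wait criterion. The same argument sharpens the upper bound on the threshold from the cutoff to half the cutoff.
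\end{abstract}

\section{Introduction}

We study when a sensor should send its next measurement to a cloud server. The server takes a random time to turn a measurement into an update for a monitor. A computation still running after a fixed cutoff $\gamma$ is abandoned and restarted with fresh data. Once a computation finishes, the sensor can upload again immediately or stay idle for a while. The objective is a small age-of-information (AoI) \cite{kaul}, that is, a small age of the newest measurement whose result the monitor holds.

That idling can reduce AoI is known from \cite{yates-lazy,sun}. For independent and identically distributed (i.i.d.) service times without preemption, \cite[Ths.~4 and~5]{sun} give an optimal threshold rule and a criterion for the optimality of zero-wait. Threshold rules have since been derived for nonlinear age penalties \cite{sun-cyr} and for lossy channels \cite{pan}, and fixed cutoffs have been studied for peak AoI in \cite{champati}. The recent works \cite{li-tail,li-preempt} allow age-dependent cutoffs and action costs. They derive average-cost optimality equations, from which they obtain explicit waiting thresholds when service is exponential or preemption is disabled.

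Our subject is the main result of Arafa, Yates and Poor \cite[Sec.~IV]{arafa}. It concerns general i.i.d.\ service times, a fixed cutoff and stationary deterministic waiting, and makes four assertions: a threshold rule is optimal; the threshold is positive; it is at most $\gamma$; and zero-wait is optimal exactly when an explicit moment inequality holds. The proof in \cite{arafa}, which is the only one we know of the whole statement, computes two moments of the busy period and then applies Dinkelbach's method \cite{dinkelbach} and a functional Lagrangian. The last three assertions are treated in three appendices, the longest of which evaluates a hypothetical always-wait policy in order to rule it out.

In this paper we prove all four assertions in two steps. {\it The idea is to account for age upload by upload, counting the preempted uploads too.} The first step turns the objective into a constant plus $\E[G^2]/(2\E[G])$, where $G$ is the gap between consecutive uploads. The second step minimizes this ratio, using the fact that a gap cannot be shorter than the service time truncated at $\gamma$. We need no multiplier, no second moment of the busy period and no separate analysis of the always-wait case.

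The ingredients have precedents. Cutting the area under the AoI curve into one trapezoid per packet goes back to \cite{kaul}. Formulas of the same shape as ours are known without preemption \cite[eq.~(19)]{sun}, and for preemptive queues whose renewal arrivals are independent of service \cite{talak,soysal}; here, each gap depends on a service time. Completing a square is used on the Lagrangian in \cite[App.~D]{arafa}, and pointwise minimization appears in, e.g., \cite{sun-cyr,li-tail}. Our contribution is the reduction of the fixed-cutoff problem to the truncated service time, and the short proof that results. None of the cited results is assumed below.

\section{System Model and Problem Formulation}

We use the model of \cite{arafa}. A measurement enters service at the moment it is taken. Service times are i.i.d.\ copies of a random variable $X\geq0$ with $\mathbb{P}(X>0)>0$; a density is not required. Let $c$ be the essential infimum of $X$. Fix a cutoff $0<\gamma<\infty$ such that\footnote{The case without preemption, $\gamma=\infty$, is also covered when $\E[X^2]<\infty$. Then $p=1$ and $N=1$, terms with a factor $N-1$ or $1/p-1$ are omitted, and the function $h$ in (\ref{eq_h}) has a zero because $h(x)\geq x^2-\E[X^2]$.}
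\begin{align}
p\triangleq\mathbb{P}(X\leq\gamma)>0.
\end{align}
An upload with service time at most $\gamma$ is delivered. Any other upload is preempted after $\gamma$ time units and immediately replaced. An upload therefore occupies the server for the {\it truncated service time}
\begin{align}
S\triangleq\min\{X,\gamma\},
\end{align}
whose essential infimum is also $c$.

The AoI grows at unit rate, and at each delivery it drops to the service time of the delivered upload. An {\it epoch} is the interval between two consecutive deliveries. It consists of a wait followed by a busy period. If the $i$th epoch has length $L_i$, and the AoI integrates to $Q_i$ over it, then the average AoI to be minimized is
\begin{align} \label{eq_avg}
\limsup_{n\rightarrow\infty}\frac{\sum_{i=1}^n\E[Q_i]}{\sum_{i=1}^n\E[L_i]}.
\end{align}

\section{Stationary Deterministic Policies}

As in \cite[Sec.~IV]{arafa}, the cutoff stays fixed and the wait is a function $w$ of the AoI at the start of the epoch. Let $Y$ have the law of $X$ given $X\leq\gamma$. A {\it policy} is a measurable $w:\mathbb{R}_+\rightarrow\mathbb{R}_+$ with $\E[w(Y)]<\infty$, so that (\ref{eq_avg}) is defined. The {\it zero-wait} policy is $w\equiv0$.

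Consider any epoch after the first. Its initial age $\overline{Y}$ and final age $\underline{Y}$ both have the law of $Y$, and $\overline{Y}$ is independent of the service times in the epoch. The number $N$ of uploads in the epoch is geometric with mean $1/p$. The busy period is $T=(N-1)\gamma+\underline{Y}$, and so
\begin{align} \label{eq_T}
\E[T]=\left(\frac{1}{p}-1\right)\gamma+\E[Y]=\frac{\E[S]}{p}.
\end{align}
The length and area of the epoch are
\begin{align} \label{eq_LQ}
L=w(\overline{Y})+T,\qquad Q=\frac{1}{2}\left((\overline{Y}+L)^2-\overline{Y}^2\right).
\end{align}
The first epoch, which starts from a given finite age, does not affect (\ref{eq_avg}). The problem is thus to find
\begin{align} \label{opt}
\lambda^*\triangleq\inf_{w}\frac{\E[Q]}{\E[L]},
\end{align}
along with the policies that attain it.

\section{Optimal Waiting Threshold}

In this section we solve problem (\ref{opt}). An upload with service time $X$ is followed by the next upload after the gap
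\begin{align} \label{eq_G}
G\triangleq\begin{cases}X+w(X),&X\leq\gamma,\\ \gamma,&X>\gamma.\end{cases}
\end{align}
Note that $G\geq S$ and $0<\E[G]<\infty$. Our first step shows that the policy enters the objective only through $G$.

\begin{lemma} \label{thm_gap}
For every policy $w$,
\begin{align} \label{eq_gap}
\frac{\E[Q]}{\E[L]}=\E[T]+\frac{\E[G^2]}{2\E[G]}.
\end{align}
\end{lemma}

\begin{IEEEproof}
Number the uploads of the epoch $1,\dots,N$, and let upload $0$ be the one delivered at its start. Let $R_j$ be the time from upload $j$ to the end of the epoch, and let $G_j=R_{j-1}-R_j$ be the gap preceding upload $j$. By (\ref{eq_LQ}), $L=R_0-\overline{Y}$ and $2Q=R_0^2-\overline{Y}^2$. Since $\overline{Y}$ has the same law as $R_N=\underline{Y}$, telescoping gives
\begin{align}
\E[L]&=\E[R_0-R_N]=\E\bigg[\sum_{j=1}^NG_j\bigg], \label{eq_L}\\
2\E[Q]&=\E[R_0^2-R_N^2]=\E\bigg[\sum_{j=1}^N\left(G_j^2+2G_jR_j\right)\bigg]. \label{eq_Q}
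\end{align}

Whether upload $j$ occurs, and the value of $G_j$, are settled before its service begins. Given that past, $R_j$ is distributed as $T$, because service starts afresh. We may therefore replace each $R_j$ in the sum in (\ref{eq_Q}) by $\E[T]$; all terms are nonnegative, so this can be done term by term.

Finally, $G_1=\overline{Y}+w(\overline{Y})$, and the other $N-1$ gaps equal $\gamma$. Hence, for $k=1,2$,
\begin{align} \label{eq_count}
\E\bigg[\sum_{j=1}^NG_j^k\bigg]&=\E\left[(Y+w(Y))^k\right]+\left(\frac{1}{p}-1\right)\gamma^k \nonumber\\
&=\frac{\E[G^k]}{p}.
\end{align}
Thus $p\E[L]=\E[G]$ and $p\E[Q]=\frac{1}{2}\E[G^2]+\E[T]\E[G]$, which proves (\ref{eq_gap}).
\end{IEEEproof}

Our second step minimizes the last term of (\ref{eq_gap}). With $[z]^+=\max\{z,0\}$, define
\begin{align} \label{eq_h}
h(x)\triangleq x^2-\E\left[\left([S-x]^+\right)^2\right],\quad x\geq0.
\end{align}

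\begin{theorem} \label{thm_main}
For the fixed-cutoff problem (\ref{opt}), the following hold.
\begin{enumerate}
\item The function $h$ has a unique zero $\theta$, and $0<\theta\leq\gamma/2$.
\item The optimal AoI is $\lambda^*=\E[T]+\theta$. A policy $w$ attains it if and only if (iff) $w(Y)=[\theta-Y]^+$ a.s.
\item Zero-wait is optimal iff $\theta\leq c$, and this holds iff $\E[S^2]\leq2c\,\E[S]$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) The function $h$ is continuous, and it is strictly increasing because $[S-x]^+$ is nonincreasing in $x$. We have $h(0)=-\E[S^2]<0$, and $h(\gamma/2)\geq0$ since $S\leq\gamma$.

2) The point of $[S,\infty)$ nearest to $\theta$ is $\max\{S,\theta\}$. As $G\geq S$, it follows that $|G-\theta|\geq[S-\theta]^+$, and so
\begin{align} \label{eq_key}
\E[G^2]-2\theta\,\E[G]=\E\left[(G-\theta)^2\right]-\theta^2\geq-h(\theta)=0,
\end{align}
with equality iff $G=\max\{S,\theta\}$ a.s. By Lemma~\ref{thm_gap}, the average AoI is at least $\E[T]+\theta$, with the same condition for equality. On $\{X>\gamma\}$ this condition always holds, since $G=S=\gamma\geq\theta$. On $\{X\leq\gamma\}$ it says that $w(X)=[\theta-X]^+$.

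3) By part 2, zero-wait is optimal iff $Y\geq\theta$ a.s., that is, iff $\theta\leq c$. This is equivalent to $h(c)\geq0$. Since $S\geq c$ a.s., we have $h(c)=c^2-\E[(S-c)^2]=2c\,\E[S]-\E[S^2]$.
\end{IEEEproof}

This completes the proof of the main result. The next corollary restates it in the form given in \cite[Sec.~IV]{arafa}, including Lemmas~2--4 and Corollary~1 there, with $\gamma/2$ in place of $\gamma$ in the upper bound. The translation is carried out in the Appendix.

\begin{corollary} \label{thm_orig}
Problem (\ref{opt}) is solved by
\begin{align}
w^*(t)=\left[\lambda^*-\E[T]-t\right]^+,
\end{align}
where $\lambda^*$ is the unique zero of $g(\lambda)\triangleq\inf_w\left(\E[Q]-\lambda\E[L]\right)$ and satisfies $\E[T]<\lambda^*\leq\E[T]+\gamma/2$. Zero-wait is optimal iff
\begin{align} \label{eq_zw}
\frac{\left(\frac{1}{p}-1\right)\gamma^2+\E[Y^2]}{2\left(\left(\frac{1}{p}-1\right)\gamma+\E[Y]\right)}\leq c,
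\end{align}
in which case $\lambda^*=\E[Y]+\E[T^2]/(2\E[T])$. Condition (\ref{eq_zw}) fails iff $\lambda^*>\E[T]+c$.
\end{corollary}

Observe that $\theta$ depends only on the law of $S$. It is therefore also the optimal threshold of a system {\it without} preemption whose service time is $S$, which is the system solved in \cite[Th.~4]{sun} when the rate and waiting constraints there are inactive. The bound $\theta\leq\gamma/2$ cannot be improved in general, since $X\equiv\gamma$ attains it.

To compute the optimal policy, one finds $\theta$ by bisection of $h$ on $[0,\gamma/2]$. The optimal AoI is then $\E[S]/p+\theta$.

\section{Dependence on the Cutoff}

We now display the dependence on $\gamma$ by writing
\begin{align} \label{eq_split}
\lambda^*(\gamma)=\frac{\E[\min\{X,\gamma\}]}{\mathbb{P}(X\leq\gamma)}+\theta(\gamma).
\end{align}
Raising $\gamma$ can only raise $S$ and lower $h$, so $\theta(\gamma)$ is nondecreasing. The analytical conclusions of \cite[Sec.~V]{arafa} for two service distributions follow quickly.

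\subsection{Standard Exponential}

If $X$ is exponential with unit mean, then $\E[S]=1-e^{-\gamma}=p$. Hence
\begin{align}
1<\lambda^*(\gamma)=1+\theta(\gamma)\leq1+\frac{\gamma}{2}.
\end{align}
The infimum over fixed cutoffs is $1$. It is approached as $\gamma\downarrow0$ and is not attained.

\subsection{Shifted Exponential}

Let $X-c$ be exponential with unit mean, and let $\gamma>c>0$. Then $p=1-e^{-(\gamma-c)}$ and $\E[S]=c+p$, so that $\lambda^*(\gamma)=1+c/p+\theta(\gamma)$. Also,
\begin{align}
h(c)&=c^2-\int_0^{\gamma-c}2ze^{-z}dz \nonumber\\
&=c^2-2+2(1+\gamma-c)e^{-(\gamma-c)}.
\end{align}
As $\gamma$ runs over $(c,\infty)$, this decreases strictly from $c^2$ to $c^2-2$. Zero-wait is therefore optimal for every cutoff if $c\geq\sqrt{2}$. If $c<\sqrt{2}$, it is optimal exactly for cutoffs up to the one at which $h(c)=0$. The best cutoff is located numerically in \cite{arafa}, and we do not repeat that computation.

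\section{Conclusion}

The optimal stationary deterministic waiting policy under i.i.d.\ service times and a fixed cutoff has been derived from one telescoping identity and one pointwise inequality. Counting every upload reduces the problem to one about the truncated service time. The positivity of the threshold, the zero-wait criterion and the upper bound on the threshold are then read from the signs of $h(0)$, $h(c)$ and $h(\gamma/2)$, respectively.

\appendix[Proof of Corollary~\ref{thm_orig}]

For $k=1,2$ we have $\E[S^k]/p=(1/p-1)\gamma^k+\E[Y^k]$, so (\ref{eq_zw}) is the inequality $\E[S^2]\leq2c\,\E[S]$. The zero-wait value comes from (\ref{eq_LQ}) with $w\equiv0$, as $\overline{Y}$ and $T$ are independent. Substituting $\theta=\lambda^*-\E[T]$ in Theorem~\ref{thm_main} then gives every claim except the one about $g$.

For that claim, every policy satisfies $\E[L]\geq\E[T]>0$ and
\begin{align}
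\E[Q]-\lambda\E[L]\geq(\lambda^*-\lambda)\E[L],
\end{align}
with equality at $w^*$. Hence $g(\lambda)$ has the sign of $\lambda^*-\lambda$, which completes the proof.

We remark that $h$ is the Dinkelbach function of \cite{arafa} in explicit form. Repeating the comparison in (\ref{eq_key}) with any $x\in[0,\gamma]$ in place of $\theta$ gives $h(x)=-2p\,g(\E[T]+x)$.

\end{document}
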